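\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\RR{\mathbb R}
\newcommand\TT{\mathbb T}
\newcommand\ZZ{\mathbb Z}
\newcommand\cG{\mathcal G}
\newcommand\cK{\mathcal K}
\newcommand\cR{\mathcal R}
\newcommand\cW{\mathcal W}

\title[Optimal Sampling for Ergodic Mean Field Control]{Optimal Sampling Rates for Ergodic Mean Field Control with Pairwise Interactions: the Price of Independent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider ergodic mean field control on the $d$-dimensional torus, with drift equal to the control, a quadratic control cost, and an interaction kernel in a H\"older ball of order $s$. We ask how small the excess cost of a control can be, in the worst case, when it is computed from $L$ exact values of the kernel.

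For every fixed $d$ and $s$ and all large enough balls, we find the exact order in $L$ for deterministic algorithms, for adaptive randomized algorithms, and for algorithms which draw their points in independent groups of $k$. No convexity is assumed. For Lipschitz kernels and $d\ge7$, the exponent is $1/(2d)$ for deterministic points, $2/d+2/(d+2)$ for independent points, and $4/d$ for general randomized algorithms. Independent sampling, as used in the neural network method of Carmona and Lauri\`ere, is then suboptimal by a power of $L$, whatever the sampling distributions and the use made of the data. Drawing the points in nearby pairs removes the loss.

For small balls we obtain faster rates, which are exact apart from a logarithmic gap in a borderline case. There, independent sampling is suboptimal in every dimension $d\ge3$.
\end{abstract}

\maketitle

\section{Introduction}

This paper determines how many evaluations of the interaction cost are needed to solve an ergodic Mean Field Control (MFC) problem to a given accuracy. Our starting point is the first algorithm of Carmona and Lauri\`ere \cite{CL}. They write the ergodic cost as a double integral over the torus, represent the logarithm of the invariant density by a neural network, and train the network on independent uniform points $(x_\ell,y_\ell)$ at which the interaction kernel is evaluated. For Lipschitz kernels and networks with bounded weights, they show that $L$ such points contribute $O(L^{-1/2})$ to the estimation error, and they mention quasi Monte Carlo points as a way of doing better \cite[Section 3.1]{CL}. The constant in this estimate depends on the bounds on the weights, which must grow for the approximation error to vanish. It is therefore not clear what rate can be reached for the control problem itself, nor whether independent points are the right ones.

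We answer both questions for the model in which the drift is the control. Over a large enough ball of Lipschitz kernels, the smallest worst case expected excess cost is of exact order $L^{-\beta}$, with $\beta$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llcccc}
\toprule
Evaluation points & Exponent $\beta$ & $d=3$ & $d=7$ & $d=8$ & $d=10$\\
\midrule
deterministic, adaptive & $\frac1{2d}$ & $\frac16$ & $\frac1{14}$ & $\frac1{16}$ & $\frac1{20}$\\
independent, uniform or not & $\min\{\frac{d+1}{2d},\frac2d+\frac2{d+2}\}$ & $\frac23$ & $\frac{32}{63}$ & $\frac9{20}$ & $\frac{11}{30}$\\
independent pairs of points & $\min\{\frac{d+1}{2d},\frac4d\}$ & $\frac23$ & $\frac47$ & $\frac12$ & $\frac25$\\
random, adaptive & $\min\{\frac{d+1}{2d},\frac4d\}$ & $\frac23$ & $\frac47$ & $\frac12$ & $\frac25$\\
\bottomrule
\end{tabular}
\end{center}
So the rate $L^{-1/2}$ can be beaten with the samples of \cite{CL} when $d\le7$, and it cannot be reached with them when $d\ge8$, whatever the architecture and the training procedure. Theorem~\ref{th:strong} covers every smoothness $s>0$ and every group size $k$. In particular, groups of $\lceil s\rceil+1$ points are always as good as full adaptivity. Theorem~\ref{th:weak} gives the corresponding result for weak interactions. We count only evaluations of the kernel, not arithmetic operations, and our constants depend on the dimension.

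Several lines of work are related to ours. The cost of handling kernel interactions in mean field problems has been reduced by random Fourier features in \cite{Cao,Nakano}, and sharp rates in the number of agents are studied in \cite{Munoz}. We are not aware of published matching bounds on the number of kernel evaluations. For linear elliptic equations, minimax rates for the deep Ritz method and its relatives are given in \cite{Lu}, under the assumption that the data are noisy. Ours are exact. The closest results come from information-based complexity. The order $L^{-1/2-s/(2d)}$ is that of randomized integration in $2d$ variables \cite{Bakhvalov}, and of computing a functional of the solution of a Fredholm equation \cite{HM}. Heinrich \cite{H98} and Heinrich and Sindambiwe \cite{HS} introduced multilevel sampling and used it to find the complexity of the full solution of such equations and of parametric integrals. See \cite{H23} for recent extensions and \cite{H09} for errors in norms of negative order. These works put no restriction on the dependence between the points. Krieg, Novak and Sonnleitner \cite{KNS} showed that, for integration and $L^q$ approximation of Sobolev functions, independent uniform points lose at most a logarithm; see also \cite{Blanchet} and the survey \cite{SU}.

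Our main contribution is a lower bound showing that, in the present problem, independence loses a power of $L$. To find the control one has to recover a marginal of the kernel, at a spatial scale much finer than the distance between sample points in $\TT^{2d}$. The part of the kernel which oscillates at the scale of this distance has almost no effect on the control. However, it acts as observation noise, unless the points come in clusters which allow one to difference it away. The use of a rough nuisance function to imitate noise is familiar in statistics, see e.g.\ \cite{WBCL}. We implement it for arbitrary, possibly singular, sampling distributions by means of random power series and Kergin interpolation. A second difficulty is that the cost need not be convex, so that its minimizers may be multiple or degenerate. We deal with it by a finite dimensional reduction in the spirit of Lyapunov and Schmidt.

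Section~\ref{se:model} describes the model and states the results. The algorithms are constructed and analyzed in Section~\ref{se:upper}. Section~\ref{se:lower} contains the lower bounds for adaptive algorithms, and Section~\ref{se:indep} the lower bound for independent groups.

\section{Ergodic Mean Field Control with a Sampled Cost}\label{se:model}

\subsection{The Model}
Let $\TT^d=\RR^d/\ZZ^d$. A continuous feedback $\phi$ drives the state $dX_t=\phi(X_t)dt+d\mathsf B_t$, where $\mathsf B$ is a Brownian motion. If $\nu$ is the invariant density, the ergodic cost is
\[
\frac12\int|\phi|^2\nu+\iint W(x,y)\nu(x)\nu(y)\,dx\,dy .
\]
This is the model of \cite[Section 2.3]{CL} with $b_0=1$, $\tilde b=0$ and $\tilde f=W$. The density $\nu$ is continuous, positive and in $H^1$ (see \cite{BKRS}). Testing the equation $\frac12\Delta\nu=\mathrm{div}(\phi\nu)$ against $\log\nu$ and using the Cauchy--Schwarz inequality, we find that the cost is at least
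\[
J_W(\nu)=I(\nu)+\langle W,\nu\otimes\nu\rangle,\qquad I(\nu)=\frac12\int|\nabla\sqrt\nu|^2,
\]
with equality when $\phi=\frac12\nabla\log\nu$. We therefore let algorithms return a probability density $\nu$ with $\sqrt\nu\in H^1$, and we measure its quality by the \emph{excess cost}
\[
\cR_W(\nu)=J_W(\nu)-\min J_W .
\]
Lower bounds on $\cR_W$ apply to all continuous feedbacks. The minimizers of $J_W$ and the outputs of our algorithms are positive and of class $C^1$, so they do correspond to such feedbacks.

For $s>0$ and $m=\lceil s\rceil-1$, the norm $\|\cdot\|_{C^s}$ is the largest of the uniform norms of the derivatives of order at most $m$ and of the $(s-m)$-H\"older constants of those of order $m$. We set
\[
\cW_B=\{W:\TT^{2d}\to\RR;\ \|W\|_{C^s}\le B\}.
\]
The Lipschitz kernels of \cite{CL} correspond to $s=1$. We also write
\[
V_W[g](x)=\int\bigl(W(x,y)+W(y,x)\bigr)g(y)\,dy,\qquad \overline W=V_W[1].
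\]

\subsection{Classes of Algorithms}
\begin{definition}
A \emph{randomized algorithm} evaluates $W$ at points $z_1,\dots,z_L\in\TT^{2d}$ and returns a density $\hat\nu$. Each point, and the output, is a measurable function of a random seed and of the values already obtained. The algorithm is \emph{deterministic} if there is no seed.

It \emph{samples in groups of $k$} if the points do not depend on $W$, and $\{1,\dots,L\}$ has a fixed partition into sets of size at most $k$ such that the corresponding tuples of points are independent. The laws of these tuples are arbitrary. It is \emph{i.i.d.}\ if $k=1$ and every point is uniform.

We denote by $e^{\rm ran}_L$, $e^{\rm det}_L$, $e^{(k)}_L$ and $e^{\rm iid}_L$ the infimum of $\sup_{W\in\cW_B}\EE\,\cR_W(\hat\nu)$ over the respective classes.
\end{definition}

The case $k=1$ includes fixed grids, stratified sampling, importance sampling from fixed distributions, and combinations of these. Algorithm 1 of \cite{CL} is i.i.d., with $L$ the total size of all its minibatches.

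\subsection{Main Results}
Throughout, $d\ge1$, $s>0$ and $k\ge1$ are fixed and $L\ge2$. The constants $c,C>0$, and those implicit in $\asymp$, may depend on $d,s,k,B$ but not on $L$ or $W$. We set
\begin{equation}\label{eq:beta}
\tau=\min\{k-1,s\},\qquad\sigma=s-\tau,\qquad
\beta_k=\frac{s+1}{d}+\frac{s+1}{d+2\sigma},\qquad k_*=\lceil s\rceil+1 .
\end{equation}
The exponent $\beta_k$ increases strictly with $k$ up to $k=k_*$, and equals $(2s+2)/d$ from there on.

\begin{theorem}\label{th:strong}
There exists $B_+=B_+(d,s)$ such that, for $B\ge B_+$,
\[
e^{\rm det}_L\asymp L^{-s/(2d)},\qquad
e^{(k)}_L\asymp L^{-\min\{\frac12+\frac s{2d},\,\beta_k\}},\qquad
e^{\rm iid}_L\asymp e^{(1)}_L,\qquad e^{\rm ran}_L\asymp e^{(k_*)}_L .
\]
These powers of $L$ are upper bounds for every $B>0$.
\end{theorem}

For weak interactions the relevant quantity is
\[
p_k(L)=\begin{cases}
L^{-1-s}&\text{if }d=1,\\
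L^{-1-s/2}\log L&\text{if }d=2,\\
L^{-\beta_k}+L^{-\frac12-\frac{s+1}d}&\text{if }d\ge3.
\end{cases}
\]
Note that $\beta_k<\frac12+\frac{s+1}d$ if and only if $d>2\tau+2$, and that the two exponents agree when $d=2\tau+2$. We put $\tilde p_k(L)=p_k(L)\log^2L$ if $d=2\tau+2\ge3$, and $\tilde p_k(L)=p_k(L)$ otherwise.

\begin{theorem}\label{th:weak}
There exists $B_-=B_-(d)>0$ such that, for $0<B\le B_-$,
\[
e^{\rm det}_L\asymp L^{-s/d},\qquad c\,p_k(L)\le e^{(k)}_L\le C\,\tilde p_k(L).
\]
The last two inequalities also hold for $e^{\rm iid}_L$ with $k=1$, and for $e^{\rm ran}_L$ with $k=k_*$. The lower bounds hold for every $B>0$.
\end{theorem}

Comparing exponents gives the following.

\begin{corollary}
For $B\ge B_+$, the ratio $e^{(1)}_L/e^{\rm ran}_L$ is bounded if $d\le2s+4$, and grows at least like a positive power of $L$ if $d>2s+4$. For $B\le B_-$, it is bounded if $d\le2$, and grows at least like a positive power of $L$ if $d\ge3$.
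\end{corollary}

\subsection{Preliminary Estimates}
Errors on potentials will be measured in the seminorm
\[
\|V\|_{-1}^2=\sum_{\xi\in\ZZ^d\setminus\{0\}}\frac{|\hat V(\xi)|^2}{4\pi^2|\xi|^2}
=\sup\Bigl\{\langle V,e\rangle^2;\ \int e=0,\ \|\nabla e\|_2=1\Bigr\}.
\]
Let $\omega(N)$ be equal to $1$, $\log(2N)$ or $N^{d-2}$ according as $d=1$, $d=2$ or $d\ge3$.

\begin{lemma}\label{le:omega}
(i) If $N\ge1$, $\|V\|_1\le1$ and $\|V\|_\infty\le N^d$, then $\|V\|_{-1}^2\le C\omega(N)$.

(ii) If $N$ is large enough and $V$ is a probability density which gives mass at least $1/2$ to a cube of side $1/N$, then $\|V\|_{-1}^2\ge c\,\omega(N)$.
\end{lemma}

\begin{proof}
For (i), use $|\hat V(\xi)|\le1$ for $|\xi|\le N$, and $\|V\|_2^2\le N^d$ for the other frequencies. For (ii), take $\zeta\ge0$ equal to $1$ on the cube, with $\int\zeta\le1/4$ and $\|\nabla\zeta\|_2^2\le C/\omega(N)$. One can use a cutoff of fixed width if $d=1$, a logarithmic cutoff if $d=2$, and a cutoff of width $1/N$ if $d\ge3$. Then $\langle V,\zeta-\int\zeta\rangle\ge1/4$.
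\end{proof}

Given $C_0\ge1$, let $\cK$ be the set of probability densities $\nu$ such that $\nu\ge1/C_0$ and $\|\nu\|_{C^{3/2}}\le C_0$. It is convex, and compact for the uniform convergence of $\nu$ and $\nabla\nu$.

\begin{lemma}\label{le:K}
One can choose $C_0$ and $\kappa>0$, depending only on $d$ and $\max\{B,1\}$, so that the following holds for all $W\in\cW_B$.

(i) $J_W$ has a minimizer. If $\nu$ minimizes $J_W$ in an $L^1$ neighborhood of itself and $J_W(\nu)\le J_W(1)$, then $\nu\in\cK$, and $J_W'(\nu)e=0$ for all continuously differentiable $e$ with mean zero.

(ii) For $\nu\in\cK$ and such $e$, we have $4\kappa\|\nabla e\|_2^2\le I''(\nu)[e,e]\le C\|\nabla e\|_2^2$.
\end{lemma}

\begin{proof}
Along a minimizing sequence, $\sqrt\nu$ is bounded in $H^1$. A subsequence of the densities thus converges in $L^1$, and the limit is a minimizer. If $\nu$ is as in (i), then $I(\nu)\le2B$, and $u=\sqrt\nu$ solves the Euler--Lagrange equation
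\[
-\tfrac12\Delta u+V_W[\nu]u=\lambda u,\qquad \|V_W[\nu]\|_\infty\le2B,\quad|\lambda|\le4B,\quad\|u\|_2=1 .
\]
Harnack's inequality and the $W^{2,p}$ estimates \cite[Chapters 8 and 9]{GT} bound $u$ from below and in $C^{3/2}$. This defines $C_0$. Since $\nu+te$ is a density for small $|t|$, the derivative vanishes.

For (ii), differentiating $I(\nu)=\frac18\int|\nabla\nu|^2/\nu$ twice gives $I''(\nu)[e,e]=\frac14\int\nu|\nabla f|^2$ with $f=e/\nu$. As $\int f\nu=0$, we have $\int f^2\nu\le\int(f-\int f)^2\nu\le C\|\nabla f\|_2^2$. Also $\|e\|_2\le\|\nabla e\|_2$. The product rule now shows that $\|\nabla f\|_2\asymp\|\nabla e\|_2$.
\end{proof}

In particular, if $\nu^\star$ minimizes $J_W$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\cR_W(\nu)\le C\|\nabla(\nu-\nu^\star)\|_2^2,\qquad\nu\in\cK .
\end{equation}

\section{The Algorithms and their Error Estimates}\label{se:upper}

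In this section we allow $CL$ evaluations instead of $L$, which does not affect any of the rates. All the minimizations below are those of continuous functions over compact sets, and the minimizers can be selected measurably.

\subsection{A Pilot Kernel}
We first evaluate $W$ either on a regular grid with $\asymp L$ points or at $L$ independent uniform points. Let $U$ be the element of $\cW_B$ of least $L^2$ norm which agrees with the observed values, and let $R=W-U$. One evaluation of $W$ gives one evaluation of $R$. The next estimate is of a known type \cite{KNS}, and we include its short proof.

\begin{lemma}\label{le:pilot}
For the grid, $\|R\|_\infty\le CL^{-s/(2d)}$. For uniform points, $\EE\|R\|_2^q\le C_qL^{-qs/(2d)}$ for every $q\ge2$.
\end{lemma}

\begin{proof}
Split a cube of side $\rho\le1$ into $n^{2d}$ equal subcubes, and suppose that each contains a zero of $R$. On the cube, $R$ is within $C\rho^s$ of a Taylor polynomial $\Pi$ of bounded degree, and $\sup|\nabla\Pi|\le C\rho^{-1}\sup|\Pi|$. Hence $\sup|\Pi|\le C\rho^s+Cn^{-1}\sup|\Pi|$. If $n=n(d,s)$ is large enough, then $|R|\le C\rho^s$ on the cube. This proves the first claim. For uniform points it gives $\PP[|R(z)|>C\rho^s]\le n^{2d}\exp(-L(\rho/n)^{2d})$ for each $z$, and the second claim follows by integration and Jensen's inequality.
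\end{proof}

\subsection{Estimation of the Mean Field Potential}

\begin{proposition}\label{pr:A}
For a suitable choice of pilot, $CL$ further evaluations in independent groups of $k$ produce a random linear operator $A$ from continuous functions to trigonometric polynomials such that, for each fixed $g$,
\[
\|Ag\|_1\le C\|g\|_\infty\quad\text{surely},\qquad
\EE\bigl[\|Ag-V_R[g]\|_{-1}^2\bigm|U\bigr]\le\varepsilon(U)\|g\|_\infty^2,
\]
where $\EE\,\varepsilon(U)\le C\tilde p_k(L)$. If $k=1$, all the points, including those of the pilot, are independent and uniform.
\end{proposition}

\begin{proof}
It suffices to estimate $Rg=\int R(\cdot,y)g(y)dy$, since the other half of $V_R[g]$ is treated by exchanging the variables. Let $\|g\|_\infty\le1$. Fix a smooth even function $\eta:\RR^d\to[0,1]$ with $\eta(\xi)=1$ for $|\xi|\le1$ and $\eta(\xi)=0$ for $|\xi|\ge2$. Let $S_N$ be the Fourier multiplier $\eta(\xi/N)$. We have $\|S_N\delta_x\|_1\le C$ and $\|S_N\delta_x\|_{-1}^2\le C\omega(N)$. Since $\|Rg\|_{C^s}\le2B$, the function $Rg-S_NRg$ is $O(N^{-s})$. It has no frequency below $N$, so
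\begin{equation}\label{eq:bias}
\|Rg-S_NRg\|_{-1}^2\le CN^{-2s-2}.
\end{equation}
With independent uniform points, set
\[
A_Ng=\frac1L\sum_{\ell=1}^LR(x_\ell,y_\ell)\,g(y_\ell)\,S_N\delta_{x_\ell}.
\]
Given $U$, its mean is $S_NRg$ and its variance for $\|\cdot\|_{-1}$ is at most $C\|R\|_2^2\,\omega(N)/L$.

\smallskip\noindent\emph{The case $k=1$ or $d\le2$.} We use the uniform pilot and $A_N$, with $N^{d+2s}=L^{1+s/d}$. The expected error bound is $C(N^{-2s-2}+L^{-1-s/d}\omega(N))\le Cp_1(L)$. For $d\le2$ we have $p_k=p_1$.

\smallskip\noindent\emph{The case $k\ge2$ and $d\ge3$.} We use the grid pilot and a multilevel estimator, following the idea of \cite{H98,HS}. Choose $j_0\le j_1$ such that $M=2^{j_0}\asymp L^{1/(2d)}$ and $N=2^{j_1}\asymp M^{1+d/(d+2\sigma)}$. Then $N^{-2s-2}\asymp L^{-\beta_k}$. Let $n=\lceil\tau\rceil\le k-1$ and
\[
\Delta_h^nR(x,y)=\sum_{i=0}^n(-1)^i\binom niR(x+ih,y).
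\]
We have
\begin{equation}\label{eq:diff}
|\Delta^n_hR|\le CM^{-\sigma}|h|^\tau .
\end{equation}
If $\tau=s$, this follows from $\|R\|_{C^s}\le2B$. If $\tau=n<s$, it follows from Lemma~\ref{le:pilot} and the interpolation inequality $\|D^nR\|_\infty\le C\|R\|_\infty^{1-n/s}\|R\|_{C^s}^{n/s}$.

Let $\check\eta$ be the inverse Fourier transform of $\eta$ on $\RR^d$, and $c_\eta=\int|\check\eta(h)||h|^\tau dh$. Draw $(x,y)$ uniformly and, independently, $h$ with density $|\check\eta(h)||h|^\tau/c_\eta$. With $D_j=S_{2^j}-S_{2^{j-1}}$, put
\[
Y_jg=c_\eta\,\mathrm{sgn}(\check\eta(h))\,|h|^{-\tau}\,\Delta^n_{2^{2-j}h}R(x,y)\,g(y)\,D_j\delta_x .
\]
This uses one group of $n+1\le k$ points. The operator $\int\check\eta(h)\Delta^n_{2^{2-j}h}\,dh$ has multiplier $\sum_i(-1)^i\binom ni\eta(i2^{2-j}\xi)$. It equals $1$ for $|\xi|\ge2^{j-1}$, and so on the spectrum of $D_j$. Hence $\EE Y_jg=D_jRg$. Moreover, by \eqref{eq:diff},
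\[
\|Y_jg\|_1\le C2^{-j\tau},\qquad\|Y_jg\|_{-1}^2\le CM^{-2\sigma}a_j^2,\qquad\text{where }a_j=2^{j(d/2-1-\tau)}.
\]
Let $a=\sum_{j_0<j\le j_1}a_j$. To $A_Mg$ we add, for each $j_0<j\le j_1$, the average of $\lceil La_j/a\rceil$ independent copies of $Y_jg$. The result uses $O(L)$ points and satisfies the $L^1$ bound. Its mean is $S_NRg$, and its variance is at most
\[
CL^{-\frac12-\frac{s+1}d}+CL^{-1}M^{-2\sigma}a^2 .
\]
The last term is $O(N^{-2s-2})$ if $d>2\tau+2$. It is $O(L^{-\frac12-\frac{s+1}d})$ if $d<2\tau+2$, and the same with a factor $\log^2L$ if $d=2\tau+2$. We conclude with \eqref{eq:bias}.
\end{proof}

\subsection{From the Potential to the Control}
Let $P$ be the orthogonal projection of $L^2(\TT^d)$ onto the frequencies with $0<4\pi^2\kappa|\xi|^2\le B$. The set $T=P\cK$ is compact and finite dimensional. For $t\in T$ and a continuous $V$, let $\Gamma(t,V)$ be the minimizer over $\cK$ of
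\begin{equation}\label{eq:G}
\nu\mapsto J_U(\nu)+B\|P\nu-t\|_2^2+\langle V,\nu\rangle .
\end{equation}
By Lemma~\ref{le:K}, the second derivative of \eqref{eq:G} in a direction $e$ is at least
\[
4\kappa\|\nabla e\|_2^2-2B\|e\|_2^2+2B\|Pe\|_2^2\ge2\kappa\|\nabla e\|_2^2 .
\]
So the minimizer is unique. Adding the variational inequalities of two minimizers, we obtain
\begin{equation}\label{eq:stab}
2\kappa\|\nabla e\|_2^2\le2B\langle t-t',Pe\rangle-\langle V-V',e\rangle,\qquad e=\Gamma(t,V)-\Gamma(t',V').
\end{equation}
Let $\nu^\star$ minimize $J_W$ and let $t^\star=P\nu^\star$. For $t=t^\star$ and $V=V_R[\nu^\star]$, the derivative of \eqref{eq:G} at $\nu^\star$ is $J'_W(\nu^\star)=0$. Therefore
\begin{equation}\label{eq:fix}
\nu^\star=\Gamma(t^\star,V_R[\nu^\star]).
\end{equation}
Finally, $\kappa$ does not depend on $B$ for $B\le1$. For this value of $\kappa$ we set $B_-=\min\{1,\kappa\}$. Then $P=0$ and $T=\{0\}$ whenever $B\le B_-$.

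Since $t^\star$ is unknown, the algorithm iterates \eqref{eq:fix} for all $t$ with the same samples, and then selects one of the results.

\medskip\noindent\textbf{Algorithm.} Let $n_*=\lceil1+d/s\rceil$.
\begin{enumerate}
\item Compute the pilot $U$, and copies $A^1,\dots,A^{n_*}$ of the operator $A$ from independent samples.
\item For $t\in T$, set $\nu_t^0=1$ and $\nu^i_t=\Gamma(t,A^i\nu_t^{i-1})$ for $1\le i\le n_*$. Write $\nu_t=\nu_t^{n_*}$.
\item Draw $L$ new independent uniform points. Return $\hat\nu=\nu_{\hat t}$, where $\hat t$ minimizes
\[
\widehat J(t)=J_U(\nu_t)+\frac1L\sum_{\ell=1}^LR(x_\ell,y_\ell)\nu_t(x_\ell)\nu_t(y_\ell).
\]
\end{enumerate}
This algorithm samples in groups of $k$, and it is i.i.d.\ when $k=1$.

\begin{proposition}\label{pr:upper}
For all $B>0$ and $W\in\cW_B$, we have $\EE\,\cR_W(\hat\nu)\le C\tilde p_k(L)+CL^{-\frac12-\frac s{2d}}$. The second term can be omitted if $B\le B_-$.

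With the grid pilot, the deterministic output $\Gamma_0=\arg\min_\cK J_U$ has excess cost $O(L^{-s/(2d)})$ for all $B$, and $O(L^{-s/d})$ if $B\le B_-$.
\end{proposition}

\begin{proof}
\emph{The family contains a good control.} Let $e_i=\nu^i_{t^\star}-\nu^\star$. By \eqref{eq:stab} and \eqref{eq:fix},
\[
2\kappa\|\nabla e_i\|_2\le\|A^i\nu^{i-1}_{t^\star}-V_R[\nu_{t^\star}^{i-1}]\|_{-1}+C\|R\|_2\|\nabla e_{i-1}\|_2 .
\]
Given $U$, the operator $A^i$ is independent of $\nu^{i-1}_{t^\star}$. Squaring, iterating and using $\|R\|_2\le2B$, we get $\EE[\|\nabla e_{n_*}\|_2^2\mid U]\le C\varepsilon(U)+C\|R\|_2^{2n_*}$. By Lemma~\ref{le:pilot}, $\EE\|R\|_2^{2n_*}\le CL^{-1-s/d}\le Cp_k(L)$. Hence \eqref{eq:taylor} gives
\begin{equation}\label{eq:good}
\EE\,\cR_W(\nu_{t^\star})\le C\tilde p_k(L).
\end{equation}
If $B\le B_-$, then $\hat t=t^\star=0$ and we are done.

\emph{The family is H\"older continuous.} If $e$ is a difference of two elements of $\cK$, it is bounded and Lipschitz with uniform constants, so $\|e\|_\infty^{d+2}\le C\|e\|_2^2\le C\|\nabla e\|_2^2$. By \eqref{eq:stab} and the $L^1$ bound on $A^i$,
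\[
\|\nu^i_t-\nu^i_{t'}\|_\infty^{d+2}\le C\|t-t'\|_2+C\|\nu_t^{i-1}-\nu_{t'}^{i-1}\|_\infty .
\]
Thus $\|\nu_t-\nu_{t'}\|_\infty\le C\|t-t'\|_2^\alpha$ surely, with $\alpha=(d+2)^{-n_*}$.

\emph{The selection step.} Condition on steps (1) and (2), so that $\widehat J(t)$ has mean $J_W(\nu_t)$. By symmetrization, $\EE\sup_t|\widehat J(t)-J_W(\nu_t)|\le2\EE\sup_t|Z_t|$, where
\[
Z_t=\frac1L\sum_\ell r_\ell R(x_\ell,y_\ell)\nu_t(x_\ell)\nu_t(y_\ell)
\]
and the $r_\ell$ are independent uniform signs. Fix the points and put $\rho^2=L^{-1}\sum_\ell R(x_\ell,y_\ell)^2$. Then $Z_t$ has variance at most $C\rho^2/L$, and its increments are sub-Gaussian for the metric $C\rho L^{-1/2}\|t-t'\|_2^\alpha$. The set $T$ is covered by $(C/\delta)^{\operatorname{rank}P}$ balls of radius $\delta\le1$. Dudley's entropy bound \cite[Chapter 11]{LT} therefore gives $\EE_r\sup_t|Z_t|\le C\rho L^{-1/2}$. Since $\EE\rho^2=\EE\|R\|_2^2\le CL^{-s/d}$ and
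\[
\cR_W(\hat\nu)\le\cR_W(\nu_{t^\star})+2\sup_t|\widehat J(t)-J_W(\nu_t)|,
\]
the first claim follows from \eqref{eq:good}.

For the deterministic output, $\cR_W(\Gamma_0)\le2\|R\|_\infty$. If $B\le B_-$, then $\Gamma_0=\Gamma(0,0)$, and \eqref{eq:stab}, \eqref{eq:fix} and \eqref{eq:taylor} give $\cR_W(\Gamma_0)\le C\|R\|_\infty^2$.
\end{proof}

\begin{remark}
Call $W$ monotone if $\langle W,e\otimes e\rangle\ge0$ whenever $\int e=0$. The upper bounds of Theorem~\ref{th:weak} hold over the monotone kernels of $\cW_B$ for every $B$. Indeed, one can choose the pilot among these kernels, and then \eqref{eq:G} is strongly convex with $P=0$.
\end{remark}

\section{Lower Bounds for Adaptive Algorithms}\label{se:lower}

The minimal errors are nonincreasing in $L$, so we may assume that $L$ is large. As in Bakhvalov's method \cite{Bakhvalov}, we bound the worst case from below by an average over random kernels. Fix $\psi\in C_c^\infty((0,1)^d)$ with $\psi\ge0$ and $\int\psi=1$. For integers $M\le N$, partition $\TT^{2d}$ into $(NM)^d$ boxes of side $1/N$ in $x$ and $1/M$ in $y$. The box with corner $(a/N,b/M)$ carries the bump
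\begin{equation}\label{eq:bump}
\epsilon N^{-s}\psi(Nx-a)\psi(My-b).
\end{equation}
We enumerate these bumps as $f_i$, and denote by $\mu=\epsilon N^{-s}(NM)^{-d}$ their common integral. Their supports are disjoint, so $\|\sum_i\theta_if_i\|_{C^s}\le C\epsilon$ whenever $|\theta_i|\le1$. The constant $\epsilon>0$ is always taken small enough for our kernels to lie in $\cW_B$.

\subsection{A Good Control Reveals the Potential}

\begin{lemma}\label{le:reveal}
If $\|W\|_\infty\le1/8$, then for every probability density $\nu$ with $\sqrt\nu\in H^1$,
\[
\cR_W(\nu)\ge\bigl\|\tfrac12\Delta\sqrt\nu-\overline W\bigr\|_{-1}^2-12\,\|W\|_\infty\|\overline W\|_{-1}^2 .
\]
\end{lemma}

\begin{proof}
Put $\delta=\|W\|_\infty$. Let $u=b+v\in H^1$, where $b\ge0$ is a constant, $\int v=0$ and $\|u\|_2=1$. Then $0\le1-b\le\|v\|_2^2\le1$ and $u^2-1=2bv+v^2-\|v\|_2^2$. It follows that $\|u^2-1\|_1\le4\|v\|_2$ and $\|u^2-1-2v\|_1\le4\|v\|_2^2$. Expanding the interaction around the uniform density, we get
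\begin{equation}\label{eq:expand}
\Bigl|J_W(u^2)-J_W(1)-\tfrac12\|\nabla v\|_2^2-2\langle\overline W,v\rangle\Bigr|\le24\delta\|v\|_2^2\le\delta\|\nabla v\|_2^2 .
\end{equation}
Let $v_0$ be the solution with mean zero of $\Delta v_0=2(\overline W-\int\overline W)$. Then $\|\nabla v_0\|_2=2\|\overline W\|_{-1}$, $\|v_0\|_2<1$, and
\[
\tfrac12\|\nabla v\|_2^2+2\langle\overline W,v\rangle=\tfrac12\|\nabla(v-v_0)\|_2^2-\tfrac12\|\nabla v_0\|_2^2 .
\]
Apply \eqref{eq:expand} to $u=\sqrt\nu$ and to the competitor $(1-\|v_0\|_2^2)^{1/2}+v_0$. This yields
\begin{align*}
\cR_W(\nu)&\ge\tfrac12\|\nabla(v-v_0)\|_2^2-\delta\|\nabla v\|_2^2-\delta\|\nabla v_0\|_2^2\\
&\ge\tfrac14\|\nabla(v-v_0)\|_2^2-3\delta\|\nabla v_0\|_2^2,
\end{align*}
which is the claim.
\end{proof}

From now on we write $\widehat V=\frac12\Delta\sqrt{\hat\nu}$, and regard it as an estimator of $\overline W$.

\begin{proposition}\label{pr:lowp}
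For every $B>0$, we have $e_L^{\rm det}\ge cL^{-s/d}$ and $e^{\rm ran}_L\ge c\,p_{k_*}(L)$.
\end{proposition}

\begin{proof}
Run a deterministic algorithm on $W=0$. Take $M=N\asymp L^{1/(2d)}$ such that at least $2L$ boxes lie in the set where $\cos2\pi x_1\ge\frac12$ and $\cos2\pi y_1\ge\frac12$. Let $f$ be the sum of the bumps of those boxes which the algorithm does not visit. Then $\langle\overline f,\cos2\pi x_1\rangle\ge\int f\ge cN^{-s}$, so $\|\overline f\|_{-1}\ge cN^{-s}$. The kernels $W=\pm f$ lead to the same output, and for one of them $\|\widehat V-\overline W\|_{-1}\ge\|\overline f\|_{-1}$. Lemma~\ref{le:reveal} gives the first claim.

For a randomized algorithm, take $M\le N$ with $2L\le n=(NM)^d\le CL$, and $W=\sum_i\theta_if_i$ with independent uniform signs. By Lemma~\ref{le:omega}, $\|\overline{f_i}\|_{-1}^2\asymp\mu^2\omega(N)$. Hence $\EE\|\overline W\|_{-1}^2\le Cn\mu^2\omega(N)$. Fix the seed, and reveal to the algorithm the sign of each box which it visits. Given all that is revealed, the remaining signs are still independent and uniform, so
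\[
\EE\|\widehat V-\overline W\|_{-1}^2\ge c(n-L)\mu^2\omega(N).
\]
As $\|W\|_\infty\le CN^{-s}\to0$, Lemma~\ref{le:reveal} yields $e^{\rm ran}_L\ge cN^{-2s}\omega(N)/L$. The choice $M=N$ gives $cL^{-1-s/d}\omega(L^{1/(2d)})$. This is of the order of $p_{k_*}(L)$ if $d\le2$, and of $L^{-\frac12-\frac{s+1}d}$ if $d\ge3$. For $d\ge3$, the choice $M=1$ gives $cL^{-(2s+2)/d}$.
\end{proof}

\subsection{The Choice between Two Phases}
For strong interactions there is a second obstruction. The algorithm may have to decide which of two distant local minimizers is cheaper.

\begin{proposition}\label{pr:lowa}
There exists $B_+(d,s)$ such that, for $B\ge B_+$, we have $e^{\rm det}_L\ge cL^{-s/(2d)}$ and $e^{\rm ran}_L\ge cL^{-\frac12-\frac s{2d}}$.
\end{proposition}

\begin{proof}
Let $m(\nu)=\int\cos(2\pi x_1)\nu(x)dx$ and $W_*=-\lambda\cos(2\pi x_1)\cos(2\pi y_1)$, so that $J_{W_*}=I-\lambda m^2$. The minimum of $J_{W_*}$ is concave in $\lambda$, and negative for large $\lambda$. Fix a $\lambda>0$ at which it is negative and differentiable, and set $B_+=\|W_*\|_{C^s}+1$. All minimizers then have the same value of $m^2$, which is not zero. Since $I$ is strictly convex on $\cK$, there is at most one minimizer for each value of $m$. Hence there are exactly two minimizers $\nu_\pm$, with $\pm m(\nu_\pm)>0$. They are exchanged by the translation $x\mapsto x^\dagger=x+(\frac12,0,\dots,0)$. Choose a cube $X$ on which $\nu_+\ge\nu_-+c$. It is disjoint from $X^\dagger$.

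Take $M=N$, and let $f_1,\dots,f_n$ be the bumps whose boxes lie in $X\times X$, so that $n\asymp N^{2d}$. For $\theta\in[-1,1]^n$, set
\begin{gather*}
g_i(x,y)=f_i(x,y)-f_i(x^\dagger,y^\dagger),\qquad W_\theta=W_*+\sum_i\theta_ig_i,\\
E_\pm(\theta)=\min\{J_{W_\theta}(\nu);\ \pm m(\nu)\ge0\},\qquad D=E_+-E_- .
\end{gather*}
By symmetry, $D(-\theta)=-D(\theta)$. If $\varsigma\in\{-1,1\}$ is the sign of $m(\hat\nu)$, with $\varsigma=1$ when $m(\hat\nu)=0$, then
\begin{equation}\label{eq:side}
\cR_{W_\theta}(\hat\nu)\ge\max\{\varsigma D(\theta),0\}=\tfrac12|D(\theta)|+\tfrac12\varsigma D(\theta).
\end{equation}

As $N\to\infty$, we have $\sup_\theta\|W_\theta-W_*\|_\infty\to0$. So any sequence of minimizers for the problems $E_\pm(\theta)$ is a minimizing sequence for $J_{W_*}$, and converges in $L^1$ to $\nu_\pm$. For large $N$ the constraint is thus inactive. The uniform density is feasible, so Lemma~\ref{le:K} places these minimizers in $\cK$, and the convergence is uniform. Consequently, for large $N$, every such minimizer $\nu$ satisfies $c\mu\le\pm\langle g_i,\nu\otimes\nu\rangle\le C\mu$ for all $i$. Suppose that $\theta'$ is obtained by increasing one coordinate of $\theta$ by $h>0$. Using the minimizers at $\theta$ as competitors at $\theta'$, and conversely, we find
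\begin{equation}\label{eq:slope}
c\mu h\le D(\theta')-D(\theta)\le C\mu h .
\end{equation}

We now take $N\asymp L^{1/(2d)}$ with $n/L$ larger than a suitable constant. Each evaluation involves at most one coordinate of $\theta$. Run a deterministic algorithm on $W_*$. Let $\theta_i=0$ for the coordinates involved, and $\theta_i=1$ for the others. The kernels $W_{\pm\theta}$ give the same output, and $D(\theta)\ge c\mu(n-L)\ge cN^{-s}$ by \eqref{eq:slope}. The first claim follows from \eqref{eq:side}.

For a randomized algorithm, let the $\theta_i$ be independent uniform signs and fix the seed. The function $\varphi(j)=\EE[D\mid\sum_i\theta_i=j]$ is odd. Flipping a uniformly chosen negative sign shows that $\varphi(j+2)-\varphi(j)\ge2c\mu$. Hence
\[
\EE|D|\ge c\mu\,\EE\Bigl|\sum_i\theta_i\Bigr|\ge c'\mu\sqrt n .
\]
On the other hand, reveal the coordinate involved in each evaluation. The conditional expectations of $D$ form a martingale which starts at $0$, and whose increments are bounded by $C\mu$ because of \eqref{eq:slope}. Therefore $|\EE[\varsigma D]|\le C\mu\sqrt L$. By \eqref{eq:side} and the choice of $n/L$, the average excess cost is at least $c\mu\sqrt n\asymp N^{-s-d}$, as claimed.
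\end{proof}

\section{The Lower Bound for Independent Groups}\label{se:indep}

\begin{proposition}\label{pr:indep}
If $k-1<s$ and $d>2k$, then $e^{(k)}_L\ge cL^{-\beta_k}$ for every $B>0$.
\end{proposition}

Under these assumptions $\sigma=s-k+1$. We fix an algorithm which samples in groups of $k$, and denote by $\Lambda$ the sum of the laws of its $L$ points. Let $\Theta\ge1$ be a constant to be chosen later, and set
\begin{equation}\label{eq:scales}
M=\lceil L^{1/(2d)}\rceil,\qquad r=\lceil\Theta M^{d/(d+2\sigma)}\rceil,\qquad N=rM .
\end{equation}
Until $\Theta$ is chosen, the constants do not depend on it. They never depend on $\Lambda$.

\subsection{The Random Kernel}
Partition $\TT^{2d}$ into half-open \emph{coarse cells} $Q$ of side $1/M$, and each of these into \emph{fine cells} $q$ of side $1/N$. On a coarse cell with center $z_Q$ we use the coordinate $\zeta=M(z-z_Q)\in[-\frac12,\frac12]^{2d}$. For a fine cell $q\subset Q$ with center $\zeta_q$, define
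\[
w_q(z)=\min\{r,|\zeta-\zeta_q|_\infty^{-1}\}\,\mathbf 1_Q(z),\qquad
q^*=\bigl\{z\in Q;\ |\zeta-\zeta_q|_\infty<\tfrac3{2r}\bigr\}.
\]
Thus $1\le w_q\le r$ on $Q$, and $w_q\ge2r/3$ on $q^*$. Since $k<d$, we have for every $z$
\[
\sum_qw_q(z)^{2k}\le C\sum_{j=1}^rj^{2d-1}(r/j)^{2k}\le Cr^{2d},\qquad\sum_q\mathbf 1_{q^*}(z)\le3^{2d}.
\]
Fix $\chi\in C_c^\infty((-\frac12,\frac12)^{2d})$ equal to $1$ on a cube of volume $9/10$. We call $q$ \emph{good} if $\chi(\zeta)=1$ on $q$ and
\begin{equation}\label{eq:goodcell}
\int w_q^{2k}\,d\Lambda\le H,\qquad\Lambda(q^*)\le Hr^{-2d}.
\end{equation}
The total mass of $\Lambda$ is at most $M^{2d}$. By Markov's inequality, we can fix $H=H(d,k)$ so that at least half of the fine cells are good for large $L$.

Fix a nonzero $\psi_0\in C_c^\infty((0,1)^d)$ with $\int\psi_0=0$. For the fine cell $q$ with corner $(a/N,b/N)$, let $\Psi_q(x,y)=\psi_0(Nx-a)\psi(Ny-b)$. Let $\cG_a$ be the set of good cells with first index $a$, and $F_a=\sum_{q\in\cG_a}\Psi_q$. Our kernel is $W=F+Z$, where
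\[
F=\epsilon N^{-s}\sum_a\theta_aF_a,\qquad
Z=\epsilon M^{-s}\chi(\zeta)\sum_{\gamma\in\mathbb N_0^{2d}}G_{Q,\gamma}\,\zeta^\gamma\quad\text{on each }Q .
\]
The $\theta_a$ are uniform signs, and the $G_{Q,\gamma}$ have density $\cos^2(\pi t/2)$ on $[-1,1]$. These variables are independent of each other and of the seed. The power series and each of its derivatives are bounded on $[-\frac12,\frac12]^{2d}$ by deterministic constants. So $W\in\cW_B$ for a small constant $\epsilon$, and $\|W\|_\infty\le CM^{-s}$.

We shall use the following property of the coefficients. For any finitely supported array $h$,
\begin{equation}\label{eq:shift}
d_{\rm TV}\bigl(\mathrm{Law}(G),\mathrm{Law}(G+h)\bigr)\le\tfrac\pi2\|h\|_{\ell^2}.
\end{equation}
Indeed, the square root of the density lies in $H^1(\RR)$, and its derivative has norm $\pi/2$. A shift by $t$ thus has squared Hellinger distance at most $\pi^2t^2/4$. Squared Hellinger distances are subadditive over products, and the Hellinger distance dominates the total variation distance \cite[Section 2.4]{Tsybakov}.

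\subsection{An Interpolation Estimate}
We want to imitate a change of $\theta_a$, at all sample points, by a small change of $G$. For a polynomial $\Pi$ in $\zeta$, let $\|\Pi\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

\begin{lemma}\label{le:interp}
Let $q\subset Q$, and let $z_1,\dots,z_n$ be points of $Q$, not necessarily distinct. Assume that $z_1\in q$ and that at most $n_0$ of the points lie in $q^*$. Then there is a polynomial $\Pi_q$ which agrees with $\Psi_q$ at all these points and satisfies
\[
\|\Pi_q\|\le C\prod_{j=2}^n\bigl(Cw_q(z_j)\bigr),
\]
where $C$ depends only on $d$, $n_0$, $\psi$ and $\psi_0$.
\end{lemma}

\begin{proof}
Call a point near if it lies in $q^*$, and far otherwise. Let $n'$ be the number of far points. For a far point $\zeta_j$, pick a coordinate $i$ which realizes $\rho_j=|\zeta_j-\zeta_q|_\infty\ge3/(2r)$, and set
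\[
l_j(\zeta)=\frac{(\zeta-\zeta_j)_i}{(\zeta_q-\zeta_j)_i}.
\]
Then $l_j(\zeta_j)=0$ and $\|l_j\|\le2w_q(z_j)$. In the variable $u=r(\zeta-\zeta_q)$, the cell $q$ is the centered unit cube and $l_j=1\pm u_i/(r\rho_j)$. So $l_j\ge2/3$ on $q$, and the derivatives of $1/l_j$ up to order $n_0$ are bounded there by a constant. Let $g=\Psi_q/\prod_jl_j$ on $q$ and $g=0$ elsewhere. As a function of $u$, it is smooth, and its derivatives up to order $n_0$ are bounded by $C^{1+n'}$.

Let $u^0,\dots,u^{m-1}$ be the near points, so that $m\le n_0$ and $|u^i|_\infty\le3/2$. The Kergin polynomial \cite{Kergin,MM}
\[
K(u)=\sum_{i=0}^{m-1}\int_{\Sigma_i}D^ig\Bigl(u^0+\sum_{l=1}^it_l(u^l-u^0)\Bigr)[u-u^0,\dots,u-u^{i-1}]\,dt,
\]
where $\Sigma_i=\{t\in[0,1]^i;\ \sum_lt_l\le1\}$ and the term $i=0$ is $g(u^0)$, agrees with $g$ at these points. (For a plane wave this is Newton's interpolation formula with the Hermite--Genocchi form of the divided differences. The general case follows by Fourier inversion.) It has degree at most $m-1$, and its coefficients in $u$ are bounded by $C^{1+n'}$. In the variable $\zeta$ we thus have $\|K\|\le C^{1+n'}(2r)^{m-1}$.

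The polynomial $\Pi_q=K\prod_jl_j$ agrees with $\Psi_q$ at the near points, and both vanish at the far points. The bound follows because $2r\le3w_q(z_j)$ for each of the $m-1$ near points other than $z_1$.
\end{proof}

\subsection{The Signs Cannot Be Recovered}

\begin{lemma}\label{le:test}
One can choose $\Theta=\Theta(d,s,k)$ so that, for large $L$ and every $a$, any guess of $\theta_a$ based on the seed and the observations is wrong with probability at least $1/4$.
\end{lemma}

\begin{proof}
Let $k_0=\lfloor\sigma/d\rfloor+1$. Let $\Omega_a$ be the event that, for every $q\in\cG_a$, at most $k_0$ groups have a point in $q^*$. We have $|\cG_a|\le N^d\le r^{2d+2\sigma}$ by \eqref{eq:scales}. Independence of the groups and \eqref{eq:goodcell} give
\[
\PP[\Omega_a^c]\le r^{2d+2\sigma}(Hr^{-2d})^{k_0+1},
\]
which tends to $0$ as $L\to\infty$.

On $\Omega_a$, apply Lemma~\ref{le:interp} with $n_0=kk_0$ to each $q\in\cG_a$ which contains a sample point, using all the sample points of its coarse cell. Let $\Pi_Q$ be the sum of the resulting polynomials over $q\subset Q$. For the other cells of $\cG_a$, the function $\Psi_q$ vanishes at every sample point. So $\Pi_Q=F_a$ at the sample points in $Q$. Since $\chi=1$ on the support of $F_a$, we also have $\chi\Pi_Q=F_a$ at these points.

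Consequently, changing $\theta_a$ from $-1$ to $1$ has the same effect on the observations as adding $2r^{-s}\Pi_Q$ to the power series of each $Q$. Condition on the seed, and hence on the points, and on the other signs. By \eqref{eq:shift}, the total variation distance between the laws of the observations under $\theta_a=\pm1$ is, on $\Omega_a$, at most
\begin{equation}\label{eq:tv}
\pi r^{-s}\Bigl(\sum_Q\|\Pi_Q\|^2\Bigr)^{1/2}.
\end{equation}

If $Q$ contains $n\ge1$ sample points, then $\Pi_Q$ is a sum of at most $n\le2^{n-1}$ terms. By the Cauchy--Schwarz inequality and Lemma~\ref{le:interp}, on $\Omega_a$,
\[
\sum_Q\|\Pi_Q\|^2\le Y:=C\sum_{q\in\cG_a}\sum_{\ell=1}^L\mathbf 1_q(z_\ell)\prod_{j\ne\ell}\bigl(1+Cw_q(z_j)^2\bigr).
\]
In this product, the at most $k-1$ points of the same group as $z_\ell$ contribute at most $Cr^{2k-2}$. Since $w_q$ is either $0$ or at least $1$, any other group contributes at most $1+C\sum_jw_q(z_j)^{2k}$, the sum being over that group. Using independence, and then \eqref{eq:goodcell}, we obtain
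\[
\EE Y\le Cr^{2k-2}\sum_{q\in\cG_a}\Lambda(q)\exp\Bigl(C\int w_q^{2k}d\Lambda\Bigr)\le Cr^{2k-2}N^dr^{-2d}.
\]
By \eqref{eq:scales}, $r^{-2s}\EE Y\le CM^dr^{-d-2\sigma}\le C\Theta^{-d-2\sigma}$. In view of \eqref{eq:tv}, the average total variation distance is at most $\PP[\Omega_a^c]+C\Theta^{-d/2-\sigma}$. This is at most $1/2$ if $\Theta$, and then $L$, are large enough. Every test between the two equally likely values of $\theta_a$ then errs with probability at least $1/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:indep}]
We fix $\Theta$ as in Lemma~\ref{le:test}, so that $N^{-2s-2}\asymp L^{-\beta_k}$, and conclude by Assouad's argument \cite[Section 2.7]{Tsybakov}. Let $\psi_a(x)=\psi_0(Nx-a)$. Since $\int\psi_0=0$ and $\int\psi=1$, we have $\overline{F_a}=b_a\psi_a$ with $b_a=N^{-d}|\cG_a|\in[0,1]$. At least half of the cells are good, so $\sum_ab_a^2\ge N^d/4$. The $\psi_a$ have mean zero and disjoint supports, and Bessel's inequality gives
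\[
\|\widehat V-\overline F\|_{-1}^2\ge\sum_a\frac{\langle\widehat V-\overline F,\psi_a\rangle^2}{\|\nabla\psi_a\|_2^2}.
\]
Here $\langle\overline F,\psi_a\rangle=\epsilon\theta_ab_aN^{-s-d}\|\psi_0\|_2^2$ and $\|\nabla\psi_a\|_2^2\asymp N^{2-d}$. By Lemma~\ref{le:test}, $\theta_a\langle\widehat V,\psi_a\rangle\le0$ with probability at least $1/4$. Hence
\[
\EE\|\widehat V-\overline F\|_{-1}^2\ge cN^{-2s-2-d}\sum_ab_a^2\ge cN^{-2s-2}.
\]

Both $\overline F$ and $\overline Z$ are sums of independent centered terms. The former has $N^d$ terms, with $L^1$ norm $O(N^{-s-d})$ and uniform norm $O(N^{-s})$. The latter has one term for each of the $M^{2d}$ coarse cells, with $L^1$ norm $O(M^{-s-2d})$ and uniform norm $O(M^{-s-d})$. As $d\ge3$, Lemma~\ref{le:omega} gives
\[
\EE\|\overline F\|_{-1}^2\le CN^{-2s-2},\qquad\EE\|\overline Z\|_{-1}^2\le CM^{-2s-2-d}.
\]
The assumption $d>2k$ means that $2s+2<d+2\sigma$. So $r^{2s+2}=o(M^d)$, and the second quantity is $o(N^{-2s-2})$. For large $L$ we therefore have
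\[
\EE\|\widehat V-\overline W\|_{-1}^2\ge cN^{-2s-2},\qquad\EE\|\overline W\|_{-1}^2\le CN^{-2s-2}.
\]
Since $\|W\|_\infty\le CM^{-s}\to0$, Lemma~\ref{le:reveal} completes the proof.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{th:weak}]
The upper bounds are given by Proposition~\ref{pr:upper} and the inequality $e^{\rm ran}_L\le e_L^{(k_*)}$. The lower bounds on $e_L^{\rm det}$ and $e_L^{\rm ran}$ are given by Proposition~\ref{pr:lowp}. If $k-1<s$ and $d>2k$, then $p_k(L)\asymp L^{-\beta_k}$ and Proposition~\ref{pr:indep} applies. In all other cases $p_k(L)\asymp p_{k_*}(L)$, and we use $e^{(k)}_L\ge e_L^{\rm ran}$. Finally, $e^{\rm iid}_L\ge e_L^{(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strong}]
Let $a_L=L^{-\frac12-\frac s{2d}}$. If $d>2\tau+2$, then $\tilde p_k(L)=p_k(L)\asymp L^{-\beta_k}$. Otherwise, both $\tilde p_k(L)$ and $L^{-\beta_k}$ are $O(a_L)$. In all cases,
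\[
a_L+\tilde p_k(L)\asymp a_L+p_k(L)\asymp a_L+L^{-\beta_k}.
\]
The upper bounds now follow from Proposition~\ref{pr:upper}. The lower bounds follow from Proposition~\ref{pr:lowa} and from those of Theorem~\ref{th:weak}, which hold for every $B$.
\end{proof}

\begin{remark}
The same proofs apply to a linear problem. For every $B>0$, the smallest worst case value of $\EE\|\widehat V-\overline W\|_{-1}^2$, over all estimators $\widehat V$ which sample in groups of $k$, lies between $c\,p_k(L)$ and $C\tilde p_k(L)$. For the upper bound one takes $\widehat V=\overline U+A1$. For $d\ge3$, this is a recovery problem on an isotropic H\"older ball for which every choice of independent points loses a power of $L$, in contrast with the problems of \cite{KNS}.
\end{remark}

\section{Conclusion}
For the ergodic model of \cite{CL} with drift equal to the control, and for large H\"older balls of kernels, we have found the exact order of the excess cost which can be guaranteed from $L$ evaluations. It is governed by two tasks: comparing competing local minimizers, and recovering the mean field potential in $H^{-1}$. Independent points are optimal for the first task. For $d\ge3$ they are not optimal for the second, whose order is improved by sampling finite differences in small groups.

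Some questions remain. Theorem~\ref{th:weak} leaves a factor $\log^2L$ when $d=2\tau+2\ge3$, and we have not located the transition between the regimes $B\le B_-$ and $B\ge B_+$. Our algorithms are designed to save evaluations, and we do not know whether stochastic gradient descent on a neural network attains the same rates when its minibatches are made of such groups.

\end{document}
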